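\documentclass[oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\uU}{\underline{U}}

\begin{document}
\title[Rejection sampling for exchangeable log-concave laws]
{Optimal Rejection Sampling for Exchangeable Log-Concave Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Three tangent lines give a uniformly efficient rejection sampler for any univariate log-concave law. In dimension $d$, polynomially many tangent planes guarantee an acceptance probability of only $\exp(-\Theta(d\log d))$. Power \cite{power} avoids this decay for one axially symmetric family by reducing it to a single variable. We determine what can be gained from permutation symmetry, which removes no variables at all. For every exchangeable log-concave law on $\R^d$, two tangent planes give an explicit exact sampler with acceptance probability at least $\exp(-Cd^{1/5})$. With $m$ planes, $2\le m\le e^{cd}$, the optimal worst-case acceptance probability $\alpha$ satisfies
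\[
\log(1/\alpha)\asymp d^{1/2}\bigl(d^{1/5}+\log m\bigr)^{-3/2}.
\]
The exponent $1/5$ is therefore sharp, and uniform efficiency takes $\exp(\Theta(d^{1/3}))$ planes. At a fixed condition number, the two-plane sampler produces an exact draw from polylogarithmically many evaluations. We also find the optimal rate under partial exchangeability, and obtain uniform efficiency under any compact group whose orbit space has bounded dimension.
\end{abstract}

\maketitle

\section{The symmetric sampling problem}

Let $d\ge1$. Call $U:\R^d\to\R\cup\{\infty\}$ a \emph{potential} if it is convex and lower semicontinuous, with $0<\int e^{-U}<\infty$. Its domain then has non-empty interior, and it grows at least linearly at infinity. The task is to draw exactly from the density proportional to $e^{-U}$.

Split the coordinates into $r$ blocks of sizes $n_1,\dots,n_r$, let $G$ be the group of permutations within blocks, and suppose that $U$ is $G$-invariant. The main case is $r=1$, where $G=S_d$ and the law is \emph{exchangeable}. It includes mean-field systems of scalar particles with convex energies, and uniform laws on permutation-invariant convex bodies. It also includes the multivariate expectile-based distribution (MED) of Arbel et al.\ \cite{arbel}, whose potential is convex \cite{hhm}, once it is whitened and its axis is rotated onto $\mathbf 1=(1,\dots,1)$. The case $r=d$ imposes no symmetry.

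A \emph{tangent plane} is a function $\ell(x)=U(y)+\langle a,x-y\rangle$ with $a\in\partial U(y)$. Any $m$ tangent planes give the convex, invariant minorant
\[
\uU(x)=\max_{j}\max_{g\in G}\ell_j(gx)\le U(x),
\]
and hence a rejection sampler with envelope $e^{-\uU}$. The best acceptance probability which $m$ planes can guarantee is
\[
\alpha_G(m)=\inf_U\ \sup_{\ell_1,\dots,\ell_m}\frac{\int e^{-U}}{\int e^{-\uU}},
\]
where the infimum is over finite-valued $G$-invariant potentials.

This quantity limits every black-box rejection sampler. The potentials $\max\{\uU,U-K\}$, $K>0$, have the same $m$ values and subgradients as $U$. Any envelope whose validity follows from convexity, invariance and these data must therefore dominate $e^{-\uU}$.

Throughout, $c$ and $C$ denote positive absolute constants, and $\asymp$ hides only such constants.

\section{Earlier tangent samplers}

For $d=1$, tangent envelopes underlie the adaptive method of Gilks and Wild \cite{gw}, and three tangents achieve acceptance probability $1-e^{-1}$; see H\"ormann \cite{hormann} and Devroye \cite{devroye}. Power \cite{power} transfers this bound to the MED in every dimension, by using its axial symmetry and homogeneity to isolate one log-concave variable.

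The closest multivariate construction to ours is that of Leydold \cite{leydold}, who divides $\R^d$ into simplicial cones and uses one tangent plane on each. Without symmetry, all such methods deteriorate quickly. This is a functional form of a classical fact about polytopes \cite{bf,cp}. We derive it from Gibbs' inequality
\begin{equation}\label{gibbs}
\log\int e^{-V}\ge\mathsf h(X)-\E V(X),
\end{equation}
in which $\mathsf h(X)$ is the differential entropy of an arbitrary random vector $X$.

\begin{prop}\label{nosym}
For $G$ trivial and $U(x)=\|x\|$, any $m\ge2$ tangent planes give acceptance probability at most $(C\log m/d)^{d/2}$.
\end{prop}

\begin{proof}
The tangent planes are linear forms of norm at most one. For $X\sim\mathcal N(0,\sigma^2I_d)$ we thus have $\E\uU(X)\le\sigma\sqrt{2\log m}$. Taking $\sigma=d/\sqrt{2\log m}$ in \eqref{gibbs} gives $\int e^{-\uU}\ge(cd/\sqrt{\log m})^d$, whereas $\int e^{-U}\le(Cd)^{d/2}$.
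\end{proof}

A finite group does not lower the dimension of the problem, so one might expect exchangeable laws to fare little better. Theorems \ref{main} and \ref{sharp} show that they behave as if the dimension were $d^{1/5}$.

\section{A spacings representation}

Let $\mathcal C$ be the cone of vectors which are non-increasing within each block. It suffices to sample on $\mathcal C$ and then apply a uniform element of $G$.

Describe a block $x_1\ge\dots\ge x_n$ by its mean $t$ and its spacings $z_i=x_i-x_{i+1}$. This linear change of variables has unit Jacobian. Applied to every block, it identifies $\mathcal C$ with the pairs $(t,z)\in\R^r\times\R_+^{d-r}$. We write $x(t,z)$ for the inverse map, $U(t,z)$ for $U(x(t,z))$, and
\[
\mathcal Z=\int_{\mathcal C}e^{-U}.
\]

Within a block, summation by parts gives
\begin{equation}\label{abel}
\langle a,x\rangle=t\sum_{i=1}^na_i+\sum_{i=1}^{n-1}B_iz_i,\qquad B_i=\sum_{j\le i}(a_j-\bar a),
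\end{equation}
where $\bar a$ is the mean of $a$. Let $\mathcal B_n$ be the cone of concave sequences $B_0,\dots,B_n$ with $B_0=B_n=0$. Then $a$ is non-increasing exactly when $B\in\mathcal B_n$. For $z,z'\in\R_+^{n-1}$, write
\[
z'\preceq z\quad\text{if}\quad\sum_iB_iz_i'\le\sum_iB_iz_i\ \text{ for all }B\in\mathcal B_n.
\]

\begin{prop}\label{schur}
Let $U$ be convex and $G$-invariant.
\begin{enumerate}
\item[(a)] If $z'\preceq z$ in every block, then $U(t,z')\le U(t,z)$.
\item[(b)] If $y\in\mathcal C$ has positive spacings, then every $a\in\partial U(y)$ is non-increasing within each block.
\end{enumerate}
\end{prop}

\begin{proof}
For (a), apply \eqref{abel} with $a=(1,\dots,1,0,\dots,0)$. In each block, the partial sums of $x(t,z')$ are at most those of $x(t,z)$, and the totals agree. By Rado's theorem on majorisation \cite{moa}, $x(t,z')$ lies in the convex hull of the orbit of $x(t,z)$.

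For (b), let $y'$ be $y$ with adjacent coordinates $i,i+1$ of a block exchanged. Then $0=U(y')-U(y)\ge-(a_i-a_{i+1})(y_i-y_{i+1})$.
\end{proof}

\section{The placement of the tangents}

We use $r+1$ points with a common spacing vector $\zeta\in(0,\infty)^{d-r}$. Let $t^0\in\R^r$, and let $T$ be an upper triangular $r\times r$ matrix with positive diagonal. Put $t^j=t^0+Te_j$ for $1\le j\le r$, and $y^j=x(t^j,\zeta)$ for $0\le j\le r$. The points are chosen by minimising the convex function
\begin{equation}\label{prog}
F(t^0,T,\zeta)=\bar U-\sum_j\log T_{jj}-\sum_i\log\zeta_i,
\qquad\bar U=\frac1{r+1}\sum_{j=0}^rU(y^j).
\end{equation}
For $r=1$, they are two translates of one sorted vector along $\mathbf 1$. The last sum in $F$ is a discrete entropy, familiar from maximum spacing estimation \cite{ca}.

\begin{prop}\label{env}
The function $F$ attains its minimum $F_\star$. At a minimiser, there are tangent planes $\ell_0,\dots,\ell_r$ at $y^0,\dots,y^r$ with the following properties.
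\begin{enumerate}
\item[(a)] Their average is $\bar\ell(z)=\bar U-d+\sum_iz_i/\zeta_i$, and
\[
\int_{\mathcal C}\exp\bigl(-\max_j\ell_j\bigr)=e^{d-F_\star}.
\]
\item[(b)] Under the density on $\mathcal C$ proportional to $\exp(-\max_j\ell_j)$, the spacings are independent exponentials with means $\zeta_i$. They are independent of the vector $(\ell_j-\bar\ell)_{j=0}^r$, which has the law of $\bigl(\sum_kE_k-(r+1)E_j\bigr)_{j=0}^r$ for independent standard exponentials $E_0,\dots,E_r$.
\item[(c)] On $\mathcal C$ we have $\uU=\max_j\ell_j$. In each block, the sequence $A_i=1/\zeta_i$, extended by $A_0=A_n=0$, belongs to $\mathcal B_n$.
\end{enumerate}
\end{prop}

\begin{proof}
Since $\bar U$ grows at least linearly in $(t^0,T,\zeta)$, the sublevel sets of $F$ are compact and a minimiser exists. The interior of the domain of $U$ meets that of $\mathcal C$, so some feasible choice puts every $y^j$ in the former. The subdifferential sum and chain rules therefore apply \cite[Theorems 23.8 and 23.9]{rock}. They give tangent planes
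\[
\ell_j(t,z)=U(y^j)+(r+1)\langle\gamma^j,t-t^j\rangle+\langle A^j,z-\zeta\rangle
\]
which satisfy the stationarity conditions in $t^0$, $T$ and $\zeta$:
\[
\sum_{j=0}^r\gamma^j=0,\qquad
\gamma^j_k=0\ \ (1\le k<j),\qquad
\gamma^j_j=\frac1{T_{jj}}\ \ (j\ge1),\qquad
\frac1{r+1}\sum_{j=0}^rA_i^j=\frac1{\zeta_i}.
\]
Hence $\sum_j\langle\gamma^j,t-t^j\rangle=-\sum_{j\ge1}\langle\gamma^j,Te_j\rangle=-r$, which gives the formula for $\bar\ell$.

Put $v_j=\ell_j-\bar\ell$, so that $\sum_{j=0}^rv_j=0$. For fixed $z$, the map $t\mapsto(v_1,\dots,v_r)$ is affine and triangular, with determinant $(r+1)^r/\det T$. In the coordinates $(v,z)$, the envelope is the product $e^{-\max_jv_j}e^{-\bar\ell(z)}$. The set $\{\max_jv_j\le s\}$ has volume $((r+1)s)^r/r!$, so the first factor integrates to $(r+1)^r$. The second integrates to $e^{d-\bar U}\prod_i\zeta_i$. This proves (a), and the assertions about the spacings in (b).

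Next, change variables from $(E_j)$ to $S=\sum_kE_k$ and $v_j=S-(r+1)E_j$. The density becomes a multiple of $e^{-S}$ on $\{S\ge\max_jv_j\}$, and integrating out $S$ completes (b).

By Proposition \ref{schur}(b), the slope of each $\ell_j$ is non-increasing within blocks. The rearrangement inequality gives $\ell_j(gx)\le\ell_j(x)$ on $\mathcal C$. By \eqref{abel}, each $A^j$ lies blockwise in $\mathcal B_n$, and so does their average.
\end{proof}

The calculation for (a) and (b) does not use invariance. It remains valid if the term $U(y^j)$ in \eqref{prog} is replaced by $U_j(y^j)$, for any finite potentials $U_j\le U$. The resulting planes still lie below $U$. We use this in Section \ref{sec:uniform} to dispense with exact minimisation of $F$.

\section{A coding of the spacings}

By Proposition \ref{schur}(a), the potential sees the spacings only through their sums against concave sequences. The next lemma shows that all these sums can be recorded at once, very accurately, with little information. It is modelled on the link between entropy and small-ball probabilities \cite{kl}. The exponent $2/3$ is the small-ball exponent of integrated Brownian motion \cite{ks}.

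Let $n\ge2$, let $A\in\mathcal B_n$ be non-zero, and put $\zeta_i=1/A_i$ for $1\le i<n$. Let $Z$ have independent exponential coordinates with means $\zeta_i$.

\begin{lem}\label{code}
For every $\varepsilon>0$, there are a positive diagonal matrix $\Theta$ with $\det\Theta\ge e^{-\varepsilon}$, and a countable measurable partition of $(0,\infty)^{n-1}$, such that:
\begin{enumerate}
\item[(a)] $\Theta^2z\preceq\Theta z'\preceq z$ whenever $z$ and $z'$ lie in the same cell;
\item[(b)] the probabilities $p_Q=\mathbf P(Z\in Q)$ of the cells satisfy
\[
\log\sum_Qp_Q^{8/9}\le Cn^{1/3}\varepsilon^{-2/3}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: dyadic runs.} Consider the sets $I=\{kN,\dots,(k+1)N-1\}$, with $k$ an integer and $N\ge1$ a power of two, on which $\min(i,n-i)\ge N$. Call the maximal ones \emph{runs}. They partition $\{1,\dots,n-1\}$. Maximality forces $\min(i,n-i)<4N$ on a run, so there are at most eight runs of each size.

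Fix a run $I$ of size $N$. Let $B\in\mathcal B_n$ and $B_*=\max_IB$. Concavity gives
\[
B_*/2\le B_i\le B_*,\qquad|B_{i+1}-B_i|\le B_*/N\qquad(i\in I).
\]
Let $\mathcal H_{-2}$ consist of the constant function $1$, and $\mathcal H_{-1}$ of the function $(i-kN)/N$. For $0\le l<\log_2N$, let $\mathcal H_l$ consist of the $2^l$ tent functions of height one over the dyadic subintervals of $[kN,(k+1)N]$ of length $N2^{-l}$. At each level, these functions take values in $[0,1]$ and have disjoint supports in $I$, each of at most $N2^{-l}$ points. Successive linear interpolation gives
\begin{equation}\label{schauder}
B=\sum_l\sum_{\varphi\in\mathcal H_l}c_\varphi\varphi\ \text{ on }I,
\qquad\sum_{\varphi\in\mathcal H_l}|c_\varphi|\le2^{-l}B_*.
\end{equation}
Indeed, the coefficient of a tent is non-negative and at most $N2^{-l}/4$ times the drop in the slope of $B$ within its interval. At each level, these drops sum to at most $2B_*/N$.

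\emph{Step 2: the code on a run.} For $i\in I$, put
\[
u_i=A_iz_i,\qquad s=\frac1N\sum_Iu_i,\qquad\hat u=u/s,\qquad
w_i=\frac{\min_IA}{A_i}\in[\tfrac12,1].
\]
For $\varphi\in\mathcal H_l$, define the affine function
\[
Y_\varphi(u)=(N2^{-l})^{-1/2}\sum_I\varphi(i)w_i(u_i-1).
\]
The \emph{statistics of level $l\ge-2$} are the numbers $Y_\varphi(\hat u)$, $\varphi\in\mathcal H_l$. We add one statistic of level $-3$, namely $\sqrt N\log s$. Level $l$ then has $k_l\le2^{l+3}$ statistics. Given $\eta>0$, set
\[
M=N^{1/3}\eta^{-2/3},\qquad
\omega_l=\tfrac15\bigl(1+|\log_2(2^l/M)|\bigr)^{-2},\qquad
\tau_l=\omega_l(2^l/M)^{3/2},
\]
and note that $\sum_l\omega_l\le1$. Divide each statistic of level $l$ by $\tau_l$ and round to the nearest integer. The resulting integers $R=(R_{l,j})$ form the code.

Suppose that $z$ and $z'$ have the same code. Then $s'/s\le e^{\eta/N}$, and \eqref{schauder} gives
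\[
\Bigl|\sum_IB_iw_i(\hat u_i'-\hat u_i)\Bigr|
\le\sum_l2^{-l}B_*(N2^{-l})^{1/2}\tau_l\le B_*\eta.
\]
Since $\sum_IB_iw_i\hat u_i\ge B_*N/4$ and $z_i=sw_i\hat u_i/\min_IA$, we conclude that
\begin{equation}\label{run}
\sum_IB_iz_i'\le e^{5\eta/N}\sum_IB_iz_i\qquad\text{for all }B\in\mathcal B_n.
\end{equation}

\emph{Step 3: the size of the code.} Take $z=Z$, so that the $u_i$ are independent standard exponentials. The coefficient vector of $Y_\varphi$ has Euclidean norm at most one, and $\log\E e^{\theta(u_i-1)}\le\theta^2$ for $|\theta|\le1/2$. Thus $\E e^{|Y_\varphi(u)|/2}\le3$. We also have $\E e^{\sqrt N|\log s|/2}\le C$, by Stirling's formula and $\E s^\theta=N^{-\theta}\Gamma(N+\theta)/\Gamma(N)$.

If $\rho$ is a nearest integer to $y/\tau$, then $\tau|\rho|\le4(|y|-\tau/4)_+$, and the right side is convex in $y$. Since $s$ is independent of $\hat u$ and has mean one, $\hat u=\E[u\mid\hat u]$. At a level $l\ge-2$, we may therefore replace $\hat u$ by $u$ using Jensen's inequality, and then factorise over the disjoint supports:
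\[
\E\exp\Bigl(\frac{\tau_l}8\sum_j|R_{l,j}|\Bigr)
\le\prod_{\varphi\in\mathcal H_l}\E\exp\Bigl(\tfrac12\bigl(|Y_\varphi(u)|-\tau_l/4\bigr)_+\Bigr)
\le\bigl(1+Ce^{-\tau_l/8}\bigr)^{k_l}.
\]
The final bound holds directly at level $-3$.

Put $\psi(R)=\sum_l\omega_l\tau_l\sum_j|R_{l,j}|$. H\"older's inequality with weights $\omega_l$, and summation over all integer arrays $\rho$, give respectively
\[
\log\E e^{\psi(R)/8}\le C\sum_l2^le^{-\tau_l/8},\qquad
\log\sum_\rho e^{-\psi(\rho)}\le8\sum_l2^l\log\coth\frac{\omega_l\tau_l}2.
\]
Both are at most $CM$. Indeed, in terms of $x=2^l/M$, the factor multiplying $2^l$ is $O(1+\log(1/x))$ for $x\le1$, and $O(x^{-2})$ for $x\ge1$. A second use of H\"older's inequality yields
\[
\sum_\rho\mathbf P(R=\rho)^{8/9}
\le\bigl(\E e^{\psi(R)/8}\bigr)^{8/9}\Bigl(\sum_\rho e^{-\psi(\rho)}\Bigr)^{1/9}\le e^{CM}.
\]

\emph{Step 4: combining the runs.} On a run $I$ of size $N$, take $\eta=\eta_I=c\varepsilon(N/n)^{1/4}$, with $c$ so small that $5\sum_I\eta_I\le\varepsilon$. Let $\Theta$ multiply the coordinates in $I$ by $e^{-5\eta_I/N}$, and let the cells be the sets on which the codes of all runs are constant. Then $\det\Theta\ge e^{-\varepsilon}$.

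Since $\Theta$ is scalar on each run, (a) follows by applying \eqref{run} in both directions and summing over runs. The codes of different runs are independent, so the left side of (b) is at most
\[
C\sum_I|I|^{1/3}\eta_I^{-2/3}\le C\varepsilon^{-2/3}n^{1/6}\sum_I|I|^{1/6}\le Cn^{1/3}\varepsilon^{-2/3}.\qedhere
\]
\end{proof}

\begin{prop}\label{vol}
The set $\{z\in\R_+^{n-1}:z\preceq\zeta\}$ has volume at least
\[
\exp\bigl(n-1-Cn^{1/5}\bigr)\prod_i\zeta_i.
\]
\end{prop}

\begin{proof}
Let $\nu(z)$ be the volume of $\{z'\in\R_+^{n-1}:z'\preceq z\}$. These sets are the sections of a convex set, so $\nu$ is log-concave by the Brunn--Minkowski inequality. Let $Q$ be the cell of Lemma \ref{code} which contains $Z$. By Jensen's inequality and part (a) of that lemma,
\[
\log\nu(\zeta)\ge\E\log\nu(Z)\ge-\varepsilon+\E\log\operatorname{vol}(Q).
\]
If $q$ is the density of $Z$, then $p_Q/(\operatorname{vol}(Q)q(Z))$ has mean one, so its logarithm has mean at most zero. Hence
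\[
\E\log\operatorname{vol}(Q)\ge\mathsf h(Z)+\E\log p_Q
\ge\mathsf h(Z)-9\log\E p_Q^{-1/9}
\ge\mathsf h(Z)-Cn^{1/3}\varepsilon^{-2/3}.
\]
Now use $\mathsf h(Z)=\sum_i(1+\log\zeta_i)$ and take $\varepsilon=n^{1/5}$.
\end{proof}

\section{Subexponential efficiency}

The sampler for a $G$-invariant potential $U$ is as follows.
\begin{enumerate}
\item Minimise \eqref{prog}, and form the planes $\ell_0,\dots,\ell_r$ of Proposition \ref{env}.
\item Draw independent exponentials $Z_i$ with means $\zeta_i$, and $E_0,\dots,E_r$ with mean one.
\item Solve for $t$ the triangular system $\ell_j(t,Z)-\bar\ell(Z)=\sum_kE_k-(r+1)E_j$, $1\le j\le r$, and set $X=x(t,Z)$.
\item Accept $X$ with probability $\exp(\max_j\ell_j(X)-U(X))$; otherwise, return to step (2).
\item Shuffle the coordinates of $X$ uniformly within each block, and output the result.
\end{enumerate}
Each proposal takes $O(rd)$ operations and one evaluation of $U$.

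\begin{thm}\label{main}
The output has density proportional to $e^{-U}$, and each proposal is accepted with probability at least
\[
\frac{e^{-r}}{r!}\exp\Bigl(-C\sum_{b=1}^r(n_b-1)^{1/5}\Bigr).
\]
In particular, for every exchangeable log-concave law on $\R^d$, two tangent planes give acceptance probability at least $\exp(-Cd^{1/5})$.
\end{thm}

\begin{proof}
By Proposition \ref{env}, steps (2) and (3) draw from the normalised envelope on $\mathcal C$. The sampler is therefore exact, with acceptance probability $\mathcal Ze^{F_\star-d}$.

Let $\Delta$ be the simplex with vertices $t^0,\dots,t^r$, of volume $\det T/r!$. If $t\in\Delta$ has barycentric coordinates $\beta_j$, and $z\preceq\zeta$ in every block, then
\[
U(t,z)\le U(t,\zeta)\le\sum_j\beta_jU(y^j).
\]
The right side has average $\bar U$ over $\Delta$. By Proposition \ref{env}(c), Proposition \ref{vol} applies to every block of size at least two. Together with Jensen's inequality on $\Delta$, it gives
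\[
\mathcal Z\ge\frac{\det T}{r!}\,e^{-\bar U}
\exp\Bigl(d-r-C\sum_b(n_b-1)^{1/5}\Bigr)\prod_i\zeta_i.
\]
Since $e^{-F_\star}=e^{-\bar U}\det T\prod_i\zeta_i$, this is the stated bound.
\end{proof}

\section{Optimal efficiency}

We now determine what further planes can achieve. The hard potentials are maxima of bump perturbations, of the kind used for lower bounds in log-concave density estimation \cite{kim}.

\begin{lem}\label{lower}
Select some of the blocks. For each selected block $b$, choose an integer $1\le M_b\le n_b$ and put $s_b=n_b^{1/2}M_b^{-5/2}$. Then, with an absolute constant $c_1>0$ and with sums over the selected blocks,
\[
\log\frac1{\alpha_G(m)}\ge\sum_bM_b\Bigl(c_1s_b-\frac{s_b^2}2\Bigr)
-\Bigl(2\log m\sum_bM_bs_b^2\Bigr)^{1/2}.
\]
\end{lem}

\begin{proof}
Let $X\sim\mathcal N(0,I_d)$. Consider one selected block, and drop its index. Divide $[0,1]$ into $M$ equal intervals. Choose a smooth function $\chi_l$ supported in the $l$th interval, with
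\[
|\chi_l''|\le1,\qquad|\chi_l|\le M^{-2},\qquad
\E\chi_l(X_1)=0,\qquad\E\chi_l(X_1)^2\ge cM^{-5}.
\]
A weighted difference of two disjoint rescaled bumps will do. Put $L_l(x)=\sum_i\chi_l(x_i)$, summing over the block. Then $cs^2\le\E L_l(X)^2\le s^2$, and $\E L_l(X)^4\le3s^4+nM^{-9}\le4s^4$. H\"older's inequality gives $\E|L_l(X)|\ge c_1s$.

Collect the functions $L_l$ of all selected blocks into a vector $L$, and set
\[
U(x)=\tfrac12\|x\|^2+\|L(x)\|_1,\qquad
U_\sigma(x)=\tfrac12\|x\|^2+\langle\sigma,L(x)\rangle.
\]
For $\|\sigma\|_\infty\le1$, the function $U_\sigma$ is smooth, convex and invariant. Since $U$ is the maximum of the $U_\sigma$ over sign vectors, it is an invariant potential, and its tangent planes are convex combinations of those of the active $U_\sigma$. Each of them thus lies below some $U_\sigma$ with $\|\sigma\|_\infty\le1$. Any $m$ planes therefore give $\uU\le\max_{j\le m}U_{\sigma^j}$ for suitable $\sigma^j$.

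Put $v=\sum_bn_bM_b^{-4}=\sum_bM_bs_b^2$. By Hoeffding's lemma, each $\langle\sigma^j,L(X)\rangle$ is centred and sub-Gaussian with variance proxy $v$. Jensen's inequality gives
\[
(2\pi)^{-d/2}\int e^{-\uU}\ge\exp\bigl(-\E\max_j\langle\sigma^j,L(X)\rangle\bigr)
\ge\exp\bigl(-\sqrt{2v\log m}\bigr).
\]
Changing one coordinate in block $b$ changes $\|L\|_1$ by at most $2M_b^{-2}$. The exponential-moment form of the bounded differences inequality \cite{mcd} gives
\[
(2\pi)^{-d/2}\int e^{-U}=\E e^{-\|L(X)\|_1}
\le\exp\Bigl(-c_1\sum_bM_bs_b+\frac v2\Bigr).
\]
Dividing the two estimates proves the lemma.
\end{proof}

\begin{thm}\label{sharp}
There is an absolute constant $c_0>0$ such that, whenever $2\le m\le e^{c_0d}$,
\[
\log\frac1{\alpha_{S_d}(m)}\asymp\frac{d^{1/2}}{(d^{1/5}+\log m)^{3/2}}.
\]
In particular, as $d\to\infty$, the least number of planes which guarantees acceptance probability $1-e^{-1}$ is $\exp(\Theta(d^{1/3}))$.
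\end{thm}

\begin{proof}
For the lower bound, apply Lemma \ref{lower} with $M=\lceil C_1(d^{1/5}+\log m)\rceil$. Take $C_1$ so large that $s/2$ and $(2\log m/M)^{1/2}$ are both at most $c_1/4$. If $c_0$ is small enough, then $2\le m\le e^{c_0d}$ implies $M\le d$. The lemma gives the lower bound $c_1Ms/2=c_1d^{1/2}M^{-3/2}/2$.

For the upper bound, put $\Lambda=\frac12\log m$. By Theorem \ref{main}, we may assume that $\Lambda\ge C_2d^{1/5}$ for a large constant $C_2$. Let $U$ be a finite exchangeable potential, and start with its two planes from Proposition \ref{env}. Apply Lemma \ref{code} to the spacings of this proposal, choosing $\varepsilon\asymp d^{1/2}\Lambda^{-3/2}$ so that $\sum_Qp_Q^{8/9}\le e^{\Lambda/18}$.

Call a cell \emph{rare} if $p_Q<e^{-\Lambda}$. The rare cells have total probability at most $e^{-\Lambda/9}\sum_Qp_Q^{8/9}\le e^{-\Lambda/18}$. By Theorem \ref{main}, the mass of the two-plane envelope over them is at most
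\[
\mathcal Z\exp(Cd^{1/5}-\Lambda/18)\le\mathcal Ze^{-\Lambda/20}.
\]

There are at most $e^\Lambda$ other cells. In each of them, choose a point $z^Q$ and consider the convex function $V(t)=U(t,\Theta z^Q)$. Take its horizontal tangent, and tangents at the $2d^2$ points where $V-\min V\in\{1/d,2/d,\dots,d\}$. Between the two outermost points, the maximum of these lines is at least $V-1/d$. If an outermost point is at distance $D$ from a minimiser, the tangent there has slope of modulus at least $d/D$. The envelope mass beyond that point is then at most $e^{-\min V}e^{-d}D/d$, while by convexity the target mass between the two points is at least $e^{-\min V}(1-e^{-d})D/d$. The lines thus give an envelope of mass at most $(1+3/d)\int e^{-V}$.

Extend all these lines to tangent planes of $U$, and add them to the first two. This uses at most $2+(2d^2+1)e^\Lambda\le m$ planes. Both $U$ and the new $\uU$ satisfy Proposition \ref{schur}(a). For $z$ in a cell $Q$ which is not rare, Lemma \ref{code}(a) therefore gives
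\[
\int e^{-\uU(t,z)}\,\mathrm dt
\le\int e^{-\uU(t,\Theta z^Q)}\,\mathrm dt
\le\Bigl(1+\frac3d\Bigr)\int e^{-U(t,\Theta z^Q)}\,\mathrm dt
\le\Bigl(1+\frac3d\Bigr)\int e^{-U(t,\Theta^2z)}\,\mathrm dt.
\]
Integrating in $z$, changing variables, and adding the rare cells, we obtain
\[
\frac1{\mathcal Z}\int_{\mathcal C}e^{-\uU}\le\Bigl(1+\frac3d\Bigr)e^{2\varepsilon}+e^{-\Lambda/20}.
\]
Since $C_2d^{1/5}\le\Lambda\le d$, both $1/d$ and $e^{-\Lambda/20}$ are at most $C\varepsilon$. The logarithm of the right side is thus at most $C\varepsilon$.
\end{proof}

The bound of Theorem \ref{main} also has the right order for every block structure.

\begin{thm}\label{blocks}
For all sufficiently large $d$, all block sizes, and $r+1\le m\le\exp(d^{1/10})$,
\[
\log\frac1{\alpha_G(m)}\asymp r\log r+\sum_{b=1}^rn_b^{1/5}.
\]
\end{thm}

\begin{proof}
Write $D$ for the right side, so that $D\ge d^{1/5}$. The upper bound is Theorem \ref{main}.

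Suppose first that $r\log r\ge D/2$, so that $r\ge d^{1/6}$ and $\log m\le r^{3/5}$. Take $U(x)=\|t\|+\frac12\|Px\|^2$, where $t$ is the vector of block means and $P$ subtracts these means. Each tangent plane lies below an invariant function $\langle a,t\rangle+\frac12\|Px\|^2$ with $\|a\|\le1$. The integrals factorise, and Proposition \ref{nosym} gives $\alpha_G(m)\le(Cr^{-2/5})^{r/2}\le e^{-cD}$.

Otherwise, $\sum_bn_b^{1/5}\ge D/2$. Apply Lemma \ref{lower} with $M_b=\lceil C_1n_b^{1/5}\rceil$, selecting the blocks for which $M_b\le n_b$. For $C_1$ large, $c\le s_b\le c_1$. The omitted blocks have bounded size, and $r=o(D)$, so $\sum_bM_b\asymp D$. The lemma gives the lower bound $cD-C\sqrt{D\log m}$, which suffices because $\log m=o(D)$.
\end{proof}

\section{Near-uniform and uniform efficiency}\label{sec:uniform}

On well-conditioned targets, the two-plane sampler is far more efficient than its worst case.

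\begin{thm}\label{smooth}
Let $d\ge2$, and let $U$ be exchangeable and twice continuously differentiable, with all eigenvalues of $\nabla^2U$ in $[1,\kappa]$. The two-plane sampler has acceptance probability at least $(C\log d)^{-\kappa/2}$. If the minimiser of $U$ is known, an exact draw can be produced from an expected total of
\[
C\kappa\log(\kappa d)+(C\log d)^{\kappa/2}
\]
evaluations of $(U,\nabla U)$, including those spent on the envelope.
\end{thm}

\begin{proof}
Apply \eqref{gibbs} on $\mathcal C$, with $t$ uniform on $[t^0,t^1]$ and independent of the exponential spacings $Z$. Since $\E Z=\zeta$ and $\|\partial x/\partial z_i\|^2=i(d-i)/d$, the upper Hessian bound gives
\[
\E U(t,Z)\le\bar U+\frac\kappa2\Sigma,\qquad
\Sigma=\sum_{i=1}^{d-1}\frac{i(d-i)}{dA_i^2}.
\]
Hence $\log\mathcal Z\ge d-1-F_\star-\kappa\Sigma/2$. For the first claim, it suffices to show that $\Sigma\le\log\log d+C$.

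Put $a_i=A_i-A_{i-1}$. Strong convexity adds the term $\zeta_i^2$ to the right side of the inequality in the proof of Proposition \ref{schur}(b). Averaging over the two planes gives
\[
a_i-a_{i+1}\ge\zeta_i=1/A_i.
\]
Let $A_*=A_{i_*}$ be the maximum of $A$. The sequence $A_i-i(d-i)/(2A_*)$ is concave and vanishes at both ends, so it is non-negative. It follows that $A_*\ge d/3$. For $1\le j<i_*$, we have $a_{j+1}\ge0$ and
\[
a_j^2-a_{j+1}^2\ge2a_{j+1}/A_j\ge2\log(A_{j+1}/A_j).
\]
Thus $p_i=A_i/i$ satisfies $p_i^2\ge a_i^2\ge2\log(A_*/A_i)$ for $i\le i_*$. For $i_*<i\le d/2$, concavity gives $A_i\ge A_*/2$. In either case,
\[
p_i^2+\log p_i^2\ge\lambda_i:=2\log\frac d{6i}\qquad(1\le i\le d/2).
\]
This gives $p_i\ge c$ throughout, and $p_i^2\ge\lambda_i-\log\lambda_i$ when $\lambda_i\ge2$. Consequently,
\[
\sum_{i\le d/2}\frac i{A_i^2}
\le C+\sum_{i:\lambda_i\ge2}\frac1i\Bigl(\frac1{\lambda_i}+\frac C{\lambda_i^{3/2}}\Bigr)
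\le\frac12\log\log d+C.
\]
The same estimate for the reversed sequence completes the bound on $\Sigma$.

For the second claim, note that the minimiser is a multiple of $\mathbf 1$, so we may assume that it is $0$ and that $U(0)=0$. Regard $F$ as a function of the pair $y=(y^0,y^1)$, with squared norm $\frac12(\|y^0\|^2+\|y^1\|^2)$. Then $F=f+g$, where $f=\bar U$ has Hessian eigenvalues in $[1,\kappa]$, and the known convex function $g$ satisfies $g(\theta y)=g(y)-d\log\theta$. Start at the minimiser of $\frac\kappa2\|y\|^2+g(y)$. By scaling, $F(y)-F_\star\le\frac d2\log\kappa$ there.

At the current point $y$, two evaluations give the lower model
\[
\widetilde F(y')=f(y)+\langle\nabla f(y),y'-y\rangle+\tfrac12\|y'-y\|^2+g(y').
\]
Let $\tilde y$ be its minimiser and $\widetilde F_\star\le F_\star$ its minimum. Move to $y^+=y+(\tilde y-y)/\kappa$. Smoothness of $f$ and convexity of $g$ give
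\[
F_\star\le F(y^+)\le F(y)-\bigl(F(y)-\widetilde F_\star\bigr)/\kappa.
\]
Hence $F-F_\star$ contracts by a factor $1-1/\kappa$ at each step, and $F_\star-\widetilde F_\star\le\kappa(F(y)-F_\star)$. After $C\kappa\log(\kappa d)$ steps, we have $\widetilde F_\star\ge F_\star-1$.

The model $\widetilde F$ is \eqref{prog} with two quadratic minorants in place of $U$. By the remark after Proposition \ref{env}, it supplies a valid envelope of mass $e^{d-\widetilde F_\star}$ without further evaluations. This costs at most a factor $e$ in acceptance probability.
\end{proof}

For continuous symmetries, the dependence on $d$ can disappear entirely. The uniform efficiency found in \cite{power} holds, with a weaker constant, for every log-concave law whose orbit space has bounded dimension. The proof uses the Jacobian from Weyl's tube formula \cite{weyl}.

\begin{thm}\label{compact}
Let $H$ be a closed subgroup of $O(d)$ with an orbit of codimension $k$, and let $U$ be an $H$-invariant potential. The law proportional to $e^{-U}$ is that of $hY$, where $h$ is Haar distributed on $H$, and $Y$ is independent of $h$ and log-concave on a $k$-dimensional subspace. The vector $Y$ has a rejection sampler with $k+1$ tangent planes and acceptance probability at least $e^{-k}/k!$.
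\end{thm}

\begin{proof}
Let $\mathcal O=Hx_0$ be such an orbit. It lies in a sphere, so its affine normal space at $x_0$ is a linear subspace $\mathcal L$ of dimension $k$. The set $\mathcal V$ of points having $x_0$ as a nearest point of $\mathcal O$ is an intersection of closed half-spaces, and is contained in $\mathcal L$.

For $y\in\mathcal L$, let $K(y)$ be the Hessian at $x_0$ of $p\mapsto\frac12\|y-p\|^2$ on $\mathcal O$. This is the identity minus the shape operator in the direction $y-x_0$. It is affine in $y$ and positive semidefinite on $\mathcal V$, so $J=\det K$ is log-concave on $\mathcal V$. It is also the Jacobian there of the map $(p,\xi)\mapsto p+\xi$ from the normal bundle to $\R^d$.

Almost every point of $\R^d$ has a unique nearest point in $\mathcal O$. The area formula and equivariance therefore give, for measurable $\phi\ge0$,
\[
\int_{\R^d}\phi(x)\,\mathrm dx
=\operatorname{vol}(\mathcal O)\int_H\int_{\mathcal V}\phi(hy)J(y)\,\mathrm dy\,\mathrm dh.
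\]
Thus $Y$ may be given the potential $U-\log J$ on $\mathcal V$, extended by $+\infty$ to the rest of $\mathcal L$. Apply Theorem \ref{main} to it, with $k$ blocks of size one.
\end{proof}

\section{Comments and outlook}
\begin{enumerate}
\item Theorem \ref{smooth} covers the mean-field energy $\sum_iV(x_i)+\frac1{2d}\sum_{i,j}W(x_i-x_j)$ when $1\le V''\le\kappa_1$ and $0\le W''\le\kappa_2$, with $\kappa=\kappa_1+\kappa_2$. For $\kappa\le2$, an exact draw of all $d$ particles costs $O(\log d)$ evaluations. Without symmetry, Zou and Wang \cite{zw} show that $\exp((\log d)^{1/2+o(1)})$ queries are needed at fixed conditioning, even for approximate sampling by arbitrary algorithms.

\item The proof of Theorem \ref{main} gives a deterministic estimate of the normalising constant. For every exchangeable potential,
\[
0\le\log d!+d-F_\star-\log\int e^{-U}\le Cd^{1/5},
\]
and Theorem \ref{sharp} shows that this error has the right order. One convex program thus determines the free energy per particle to within $O(d^{-4/5})$, with no smoothness assumption. Controlling such an error through the small size of the set of gradients is also the principle behind nonlinear large deviations \cite{cd,eldan}.

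\item The quantity $\alpha_G(m)$ counts the planes retained, not the work of finding them, and our lower bounds hold even when that work is free. The many-plane envelope of Theorem \ref{sharp} serves to identify the optimal rate; the two-plane envelope is the one intended for use. Its worst-case cost is still superpolynomial, which by Theorem \ref{sharp} is unavoidable for black-box rejection from values and subgradients. We have not optimised the constants.

\item For exchangeable particles in $\R^p$ with $p\ge2$, sorting is replaced by optimal matching, and the spacings representation is lost. We do not know the optimal acceptance probability in that setting.
\end{enumerate}

\end{document}
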